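# Empirical partially Bayes intervals and the degrees of freedom gained by variance moderation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many Gaussian means are studied with few replicates, sample variances are routinely moderated by empirical Bayes. Under a conjugate prior, moderation adds a known number of degrees of freedom to Student's $\nu$. We ask how many it is guaranteed to add when the variance distribution is arbitrary. The answer is $p$, if interval length is measured by its $p$-th moment. For every prior, level and $p\ge1$, the oracle partially Bayes interval is no longer in $p$-th mean than Student's interval with $\nu+p$ degrees of freedom. The number $\nu+p$ cannot be increased. When the prior is estimated by nonparametric maximum likelihood, a corresponding inequality holds on every data set, with no error term. In particular, the moderated intervals always have smaller total length than Student's. As an application, we determine the order of signal strength needed to find $k$ signals among $n$ hypotheses with false discovery rate control. It is $(n/k)^{1/(\nu+p)}$ when the standard deviations have a known distribution with bounded $p$-th moment.

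## 1 Introduction

We ask how much is gained, in the worst case, by sharing information about variances. The data are independent pairs

$$
(Z_i,S_i^2)\sim \mathcal N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu,\qquad i=1,\dots,n,\tag{1}
$$

with $\nu\ge2$. Following Cox (1975), Ignatiadis and Sen (2025) keep the means fixed and posit

$$
\sigma_i^2\overset{\text{iid}}{\sim}G.\tag{2}
$$

They test $\mu_i=0$ conditionally on $S_i^2$, using the p-value function

$$
P_G(z,s^2)=\mathbb E_G\big[Q(|z|/\sigma)\mid S^2=s^2\big],\qquad Q(z)=2(1-\Phi(z)).
$$

Their empirical partially Bayes procedure replaces $G$ by its nonparametric maximum likelihood estimator (NPMLE) $\widehat G$, computed from $S_1^2,\dots,S_n^2$.

For $\alpha\in(0,1)$, let $c_G(s)>0$ be the unique solution of $P_G(c,s^2)=\alpha$, and write $\hat c_i=c_{\widehat G}(S_i)$. Then $\hat c_i$ is both the critical value for $|Z_i|$ and the half-length of the interval $Z_i\pm\hat c_i$. Student's half-length is $t_{\nu,\alpha}S_i$, where $t_{d,\alpha}$ is the two-sided level-$\alpha$ critical value with $d$ degrees of freedom. We allow non-integer $d$.

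Ignatiadis and Sen remark in a footnote that their intervals may be shorter than Student's. No optimality property guarantees this. The intervals are defined by conditional calibration, and those of units with small $S_i$ can be arbitrarily longer than Student's. Our question is therefore: *is nonparametric moderation guaranteed to be worth any degrees of freedom, and if so, how many?*

We show that for all positive numbers $S_1,\dots,S_n$ and all $\alpha\in(0,1)$,

$$
\sum_{i=1}^n\hat c_i^{\,p}\;\le\;\sum_{i=1}^n\big(t_{\nu+p,\alpha}\,S_i\big)^p\qquad\text{for every }p\ge2.\tag{3}
$$

A version for $1\le p<2$ (Theorem 4) implies that

$$
\sum_{i=1}^n\hat c_i\;<\;\sum_{i=1}^n t_{\nu,\alpha}S_i.\tag{4}
$$

Both inequalities are deterministic. They require neither (1) nor (2).

**Comparison with standard t-intervals.** Take $p=2$ and $\nu=2$. On every data set, the root mean square length of the moderated intervals is at most 65% of Student's at $\alpha=0.05$, and at most 16% at $\alpha=10^{-4}$. For $\nu=4$ and $\alpha=10^{-4}$, the figure is 59%. The guaranteed gain is large at the small levels used in multiple testing.

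**Comparison with other procedures.** The number $\nu+p$ also limits procedures that do not condition on $S_i^2$. Under a $p$-th moment bound on $\sigma_i$, no procedure controlling the false discovery rate (FDR) improves on the order of signal strength that our inequalities deliver, even if it knows $G$ (Theorem 7).

### 1.1 Limma: the parametric count of degrees of freedom

The limma method (Smyth, 2004) assumes $1/\sigma_i^2\sim\chi^2_{\nu_0}/(\nu_0s_0^2)$. For this prior (Ignatiadis and Sen, 2025, Proposition 3),

$$
c_G(s)=t_{\nu+\nu_0,\alpha}\Big(\frac{\nu_0s_0^2+\nu s^2}{\nu+\nu_0}\Big)^{1/2}\ \ge\ \Big(\frac{\nu}{\nu+\nu_0}\Big)^{1/2}t_{\nu+\nu_0,\alpha}\,s.\tag{5}
$$

Here $\mathbb E_G\sigma^p$ is finite exactly when $p<\nu_0$. Thus $\nu_0$ counts both the added degrees of freedom and the finite moments of $\sigma$. Our results extend this link to every prior.

Limma's original moment estimator does not satisfy (3). If $n\ge2$ and one sample variance tends to zero, the empirical variance of the $\log S_i^2$ diverges and $\hat\nu_0\to0$. By (5), the other half-lengths are in the limit at least Student's.

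### 1.2 Related work

Nonparametric variance moderation was considered by Lu and Stephens (2016). Ignatiadis and Sen (2025) prove that NPMLE p-values approach the oracle ones for compactly supported $G$, and that the two have the same asymptotic power for dense signals. They compare power with the t-test in examples and simulations. Nandy, Ling and Ignatiadis (2026) extend the framework to limma-trend.

Ignatiadis and Roquain (2026) obtain finite-sample FDR control with moderated t-statistics. Under limma's working model, they attain oracle power in a sparse regime where t-tests have none. Our comparison with Student holds for all priors and is nonasymptotic, but it does not supply finite-sample validity.

Hwang, Qiu and Zhao (2009) and Yu and Hoff (2018) shorten intervals by also borrowing information about the means. The intervals here remain centered at $Z_i$.

Our proofs use the gradient characterization of the NPMLE (Lindsay, 1983). The way we bound a conditional quantile by a linear functional is related to the variational formula for expected shortfall (Rockafellar and Uryasev, 2000).

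## 2 Oracle partially Bayes intervals

In this section $G$ is known and we drop the index $i$. Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and

$$
R_d=\sqrt{\chi_d^2/d},\qquad r_{d,p}=\|R_d\|_p.
$$

With a variance estimate on $d$ degrees of freedom, Student's half-length would be $t_{d,\alpha}\sigma R_d$. Its $L^p$ norm is $t_{d,\alpha}r_{d,p}\|\sigma\|_p$. The next two results are proved in Supplement D.

**Theorem 1.** *For every distribution $G$ on $(0,\infty)$, every $\alpha\in(0,1)$ and every $p\ge1$,*

$$
\|c_G(S)\|_p\le t_{\nu+p,\alpha}\,r_{\nu+p,p}\,\|\sigma\|_p.
$$

Knowing $G$ is thus worth at least one degree of freedom for expected length, and two for expected squared length.

The following heuristic explains the number $\nu+p$. Weighting the joint law by $S^p$ leaves all conditional laws given $S$ unchanged, but turns $\chi^2_\nu$ into $\chi^2_{\nu+p}$. Under the weighted law, $c_G(S)/S$ is therefore a conditional quantile of a scaled $|t_{\nu+p}|$ variable. Conditional quantiles can exceed the unconditional quantile on average, and the work in the proof is to bound this excess.

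**Proposition 2.**

*a. For $p\ge1$, the quantity $t_{d,\alpha}r_{d,p}$ is strictly decreasing in $d$.*

*b. For $p\ge1$, with the supremum taken over priors having $\|\sigma\|_p<\infty$,*

$$
\sup_G\frac{\|c_G(S)\|_p}{\|\sigma\|_p}\ \ge\ \Big(\frac{\nu}{\nu+p}\Big)^{1/2}t_{\nu+p,\alpha}\,r_{\nu,p}.
$$

*c. For $0<p<1$, there are $G$ and $\alpha$ with $\|c_G(S)\|_p>\|t_{\nu,\alpha}S\|_p$.*

Part a shows that the oracle strictly improves on Student, and part c shows that this requires $p\ge1$. Since $t_{d,\alpha}\asymp\alpha^{-1/d}$ as $\alpha\to0$, part b shows that $\nu+p$ cannot be replaced by a larger number, even at the price of a constant factor. For $p=1$ and $\nu=4$, the upper and lower bounds differ by less than 14% at every level.

## 3 Empirical partially Bayes intervals

### 3.1 Nonparametric maximum likelihood and the standardized sample variances

Let $g(\cdot\mid v)$ be the density of $v\chi^2_\nu/\nu$, and let $f_G=\int g(\cdot\mid v)\,dG(v)$. For $0\le L<U\le\infty$, consider any

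$$
\widehat G\in\operatorname{argmax}\Big\{\sum_{i=1}^n\log f_G(S_i^2):\ G\big([L,U]\cap(0,\infty)\big)=1\Big\}.\tag{6}
$$

The unconstrained NPMLE has $L=0$ and $U=\infty$. It exists and is unique (Ignatiadis and Sen, 2025, Proposition 6). We allow constraints in order to cover the estimator in their asymptotic theory as well. Put $\widetilde S_i=\max\{S_i,\sqrt L\}$.

Treat the data as fixed. Draw $I$ uniformly from $\{1,\dots,n\}$, and then draw $\sigma^2$ from the posterior under $\widehat G$ given $S_I^2$. Under the true model, $S/\sigma$ would have the law of $R_\nu$ given $\sigma$. Maximum likelihood forces a one-sided version of this property on any data set.

**Lemma 3.** *Almost surely, for all $a\ge0$,*

$$
\mathbb E\big[\exp(-a\widetilde S_I^2/\sigma^2)\mid\sigma\big]\le(1+2a/\nu)^{-\nu/2}=\mathbb E\exp(-aR_\nu^2).
$$

*Proof.* Differentiating the likelihood in the direction of a point mass gives

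$$
\xi(v):=\frac1n\sum_{i=1}^n\frac{g(S_i^2\mid v)}{f_{\widehat G}(S_i^2)}\le1\qquad\text{for all }v\in[L,U]\cap(0,\infty).\tag{7}
$$

Since $\int\xi\,d\widehat G=1$, equality holds $\widehat G$-almost everywhere. Hence $\sigma^2\sim\widehat G$, and

$$
\mathbb P[I=i\mid\sigma^2=v]=\frac{g(S_i^2\mid v)}{nf_{\widehat G}(S_i^2)}.
$$

Let $\theta=1+2a/\nu$ and $v'=\max\{v/\theta,L\}\le v$. Then

$$
\theta^{\nu/2}e^{-a\widetilde S_i^2/v}
=\frac{g(\widetilde S_i^2\mid v/\theta)}{g(\widetilde S_i^2\mid v)}
\le\frac{g(\widetilde S_i^2\mid v')}{g(\widetilde S_i^2\mid v)}
\le\frac{g(S_i^2\mid v')}{g(S_i^2\mid v)}.
$$

The first inequality holds because $g(\widetilde S_i^2\mid\cdot)$ increases on $(0,\widetilde S_i^2]$ and $L\le \widetilde S_i^2$. The second holds because $g(\cdot\mid v')/g(\cdot\mid v)$ is nonincreasing. The conditional mean of the last ratio is $\xi(v')\le1$. ∎

### 3.2 An inequality for every data set

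Lemma 3 is all that our length bound needs to know about $\widehat G$. Define

$$
\gamma_{\nu,p}=\begin{cases}r_{\nu+p,p}/r_{\nu,p},&1\le p\le2,\\ 1,&p\ge2.\end{cases}
$$

The remaining results of this section are proved in Supplement E.

**Theorem 4.** *Let $n\ge1$, let $S_1,\dots,S_n$ be any positive numbers, and let $\widehat G$ satisfy (6). For every $\alpha\in(0,1)$ and $p\ge1$,*

$$
\sum_{i=1}^n\hat c_i^{\,p}\le\big(\gamma_{\nu,p}\,t_{\nu+p,\alpha}\big)^p\sum_{i=1}^n\widetilde S_i^{\,p}.
$$

Taking $L=0$ gives (3). Taking also $p=1$ and applying Proposition 2a gives (4). One fit $\widehat G$ satisfies all these inequalities at once, which yields an explicit bound on each p-value.

**Corollary 5.** *Let $N_i=\#\{j:S_j\ge S_i\}$, and let $\bar F_d$ be the two-sided tail function of $t_d$. For the unconstrained NPMLE, on every data set,*

$$
P_{\widehat G}(Z_i,S_i^2)\le\inf_{p\ge2}\ \bar F_{\nu+p}\bigg(\frac{|Z_i|}{(N_i^{-1}\sum_{j=1}^nS_j^p)^{1/p}}\bigg).
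$$

Unlike length, coverage needs a model and large $n$. For $n=1$, the unconstrained NPMLE simply treats $S_1$ as the true standard deviation. When the variances and the NPMLE are confined to a compact subinterval of $(0,\infty)$, Ignatiadis and Sen (2025, Proposition 15) bound the coverage error by $O((\log n)^{5/2}/\sqrt n)$. Without that assumption, a classical consistency argument (Pfanzagl, 1988) gives the following.

**Proposition 6.** *For the unconstrained NPMLE and fixed $\alpha$:*

*a. Under (1) and (2), for any $G$, we have $\mathbb P[|Z_1-\mu_1|\le\hat c_1]\to1-\alpha$ as $n\to\infty$.*

*b. The constant $\gamma_{\nu,p}t_{\nu+p,\alpha}$ in Theorem 4 cannot be replaced by any number smaller than $\{\nu/(\nu+p)\}^{1/2}t_{\nu+p,\alpha}$.*

### 3.3 Benjamini–Hochberg and the signal strength needed for discovery

Assume (1) and (2), and let $\mathcal G_p=\{G:\mathbb E_G\sigma^p\le1\}$. For $1\le k\le n$, let $\Theta(k,\Delta)$ contain the mean vectors with at least $k$ nonzero entries, all of absolute value at least $\Delta$. The power $\mathrm{Pow}$ is the expected fraction of non-null hypotheses rejected.

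**Theorem 7.** *Fix $p\ge1$ and $\alpha\in(0,1)$.*

*a. Apply the procedure of Benjamini and Hochberg (1995, BH) at level $\alpha$, either to the oracle p-values or to those of the unconstrained NPMLE. For all $n$, all $G\in\mathcal G_p$ and all $\boldsymbol\mu\in\Theta(k,\Delta)$,*

$$
1-\mathrm{Pow}\le\frac{C(\nu,p)}{\Delta^p}\Big(\frac{n}{\alpha k}\Big)^{p/(\nu+p)}.
$$

*b. Suppose $k/n\to0$ and $\Delta=o\big((n/k)^{1/(\nu+p)}\big)$. There are two-point priors $G_n\in\mathcal G_p$ with the following property. Any procedure, possibly depending on $G_n$, that has $\mathrm{FDR}\le\alpha$ under $G_n$ for all $\boldsymbol\mu$ satisfies*

$$
\limsup_{n\to\infty}\ \inf_{\boldsymbol\mu\in\Theta(k,\Delta)}\mathrm{Pow}\le\alpha.
$$

Power $\alpha$ is trivial, since one can reject everything with probability $\alpha$. Oracle BH controls the FDR because its p-values are independent and uniform under the null. Thus $(n/k)^{1/(\nu+p)}$ is the exact order of the worst-case threshold for known $G\in\mathcal G_p$. Student's critical value at level $\alpha k/n$ has the larger order $(n/k)^{1/\nu}$.

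The NPMLE attains the same power bound without knowing $G$, $p$ or $k$. We make no claim about its FDR over $\mathcal G_p$.

## 4 Intervals in the compound setting

Now let $\sigma_1,\dots,\sigma_n$ be fixed, and let $G(\boldsymbol\sigma)=n^{-1}\sum_i\delta_{\sigma_i^2}$.

**Theorem 1\*.** *Suppose each pair $(Z_i,S_i^2)$ has the law in (1), with arbitrary dependence across units. Then*

$$
\sum_{i=1}^n\mathbb E\,c_i^p\le\big(t_{\nu+p,\alpha}\,r_{\nu+p,p}\big)^p\sum_{i=1}^n\sigma_i^p
$$

*for $c_i=c_{G(\boldsymbol\sigma)}(S_i)$ and all $p\ge1$. The same holds for the unconstrained NPMLE half-lengths $c_i=\hat c_i$ and $1\le p\le2$.*

*Proof.* For the oracle, the left side equals $n\,\mathbb E_{G(\boldsymbol\sigma)}[c_{G(\boldsymbol\sigma)}(S)^p]$, so Theorem 1 applies. For the NPMLE, take expectations in Theorem 4 and use $\mathbb ES_i^p=r_{\nu,p}^p\sigma_i^p$. ∎

For $1\le p\le2$, estimating the prior therefore costs nothing in this bound, at any $n$.

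The case $p=1$ also describes testing. By the identity of Pratt (1961), $2\mathbb E\hat c_i$ is the type-II error of the $i$-th test integrated over $\mu_i\in\mathbb R$. Summed over units, it is at most that of t-tests with $\nu+1$ degrees of freedom, whatever the variances.

## 5 Discussion

Describing moderation as added degrees of freedom remains meaningful without a conjugate prior. The guaranteed number is the moment by which length is measured. For the NPMLE, the guarantee follows from the optimality conditions alone.

The theorem concerns exact maximizers of (6), and we have not analyzed grid approximations. We have determined the largest possible number of degrees of freedom, but the best multiplicative constant is only bracketed by Propositions 2b and 6b.

# Supplement

## A General remarks on proofs and notation

Fix $p\ge1$. Write $d=\nu+p$, $t=t_{d,\alpha}$, $r_k=r_{k,p}$ and $z_\alpha=Q^{-1}(\alpha)$. Note that $r_k\le1$ for $p\le2$ and $r_k\ge1$ for $p\ge2$.

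We have $\bar F_d(\tau)=\mathbb EQ(\tau R_d)$. Convexity of $Q$ on $[0,\infty)$ and the bound $Q(z)\le e^{-z^2/2}$ give, respectively,

$$
z_\alpha\le t\,r_{d,1}\le t\min\{1,r_d\},\qquad t\le\sqrt d\,\alpha^{-1/d}.\tag{S1}
$$

Moreover,

$$
\tau^d\bar F_d(\tau)\ \propto\int_0^\infty Q(w)w^{d-1}e^{-dw^2/(2\tau^2)}\,\mathrm dw\quad\text{increases in }\tau\text{ to a finite limit}.\tag{S2}
$$

In particular, $t_{d,\alpha}\asymp\alpha^{-1/d}$ as $\alpha\to0$.

Let $\phi$ be the standard normal density. Mills' ratio

$$
m(z)=\frac{Q(z)}{2\phi(z)}=\int_0^\infty e^{-zu-u^2/2}\,du
$$

is decreasing and log-convex. Hence $Q$ is log-concave, and

$$
\eta(z):=-zQ'(z)/Q(z)=z/m(z)
$$

increases continuously from $0$ to $\infty$. Define $z_*$ by $\eta(z_*)=p$. Whenever a point $z\ge z_*$ is fixed, we write

$$
\eta=\eta(z),\qquad D=\eta-p\ge0.
$$

## B Properties of the Gaussian tail and the $\chi$ distribution

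**Lemma S1.** *Let $z\ge z_*$ and $y=z(D/\eta)^{1/p}$. For all $w,s>0$:*

*a. $(w^p-y^ps^p)\,Q(w)\le(p/\eta)\,z^pQ(z)\,e^{-D(s-1)}$.*

*b. $Q(zs)\ge Q(z)\,e^{-\eta(s^2-1)/2}$.*

*c. $Q(zs)\ge Q(z)\,(2-s^p)\,e^{-D(s^2-1)/2}$.*

*Proof.* For part a, we may assume $w>ys$. On this cone, $(w^p-y^ps^p)^{1/p}$ is homogeneous and, by Minkowski's inequality, superadditive. It is therefore concave, and so is

$$
(w,s)\mapsto\log(w^p-y^ps^p)+\log Q(w).
$$

Since $z^p-y^p=pz^p/\eta$, the gradient at $(z,1)$ is $(0,-D)$. The tangent plane there gives part a.

Next let $\kappa=-zm'(z)/m(z)=\eta-z^2>0$ and $\delta=1-s$. Log-convexity gives $m(zs)\ge m(z)e^{\kappa\delta}$, whence

$$
Q(zs)/Q(z)\ge\exp\{-\eta(s^2-1)/2+\kappa\delta^2/2\}.\tag{S3}
$$

This proves part b.

For part c we use the inequality $m(z)<4/(3z+\sqrt{z^2+8})$, valid for $z>0$ (Sampford, 1953). It rearranges to $2\kappa^2>z^2(1-\kappa)$. Since $z^2=\eta-\kappa\ge1-\kappa$, it follows that

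$$
\kappa>\sqrt2-1>2\log2-1\ge2\log(1+p)-p.
$$

By (S3) and Bernoulli's inequality $2-s^p\le1+p\delta$, it suffices to prove

$$
\exp\{p\delta-(p-\kappa)\delta^2/2\}\ge1+p\delta.
$$

This is trivial if $p\delta\le-1$. Otherwise, note that $\{u-\log(1+u)\}/u^2=\int_0^1v(1+uv)^{-1}dv$ decreases in $u>-1$. As $p\delta\le p$,

$$
p\delta-\log(1+p\delta)\ge\delta^2\{p-\log(1+p)\}\ge\delta^2(p-\kappa)/2.\qquad∎
$$

**Lemma S2.** *Let $A,B>0$ and $x\in[0,1)$. If $D=xB$ and $\ell^2=\nu/\{A(1-x)\}$, then*

$$
\mathbb Ee^{-D(\ell R_\nu-1)}\le(1-x)^{\nu/2}e^{D/2}K^x,\qquad
K=\sqrt2\Big(\frac A\nu\Big)^{\nu/2}\Big(\frac B\nu\Big)^{-\nu}e^{(B-\nu)/2}.
$$

*Moreover, $K<1$ when $1\le p<2$, $A=\nu r_\nu^2$ and $B=d\,r_d^2$.*

*Proof.* The density of $\ell R_\nu$ relative to that of $Y=\chi_\nu/\sqrt A$ is $s\mapsto(1-x)^{\nu/2}e^{xAs^2/2}$. The left side thus equals

$$
(1-x)^{\nu/2}e^{D/2}\,\mathbb EH^x,\qquad H=\exp(AY^2/2-BY+B/2).
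$$

Jensen's inequality gives $\mathbb EH^x\le(\mathbb EH)^x$, and

$$
\mathbb EH=\frac{2(A/2)^{\nu/2}\,\Gamma(\nu)}{\Gamma(\nu/2)\,B^\nu}\,e^{B/2}\le K.
$$

The last step uses $\Gamma(\nu)/\Gamma(\nu/2)\le2^{-1/2}(2\nu/e)^{\nu/2}$, which holds because the remainder in Stirling's formula is decreasing.

For the second claim, Kershaw (1983) proves that $\Gamma(u+1)/\Gamma(u+\theta)>(u+\theta/2)^{1-\theta}$ for $u>0$ and $0<\theta<1$. Taking $u=(k+p)/2-1$ and $\theta=1-p/2$ gives

$$
k\,r_{k,p}^2\ge k-1+p/2\qquad(k\ge2,\ 1\le p<2).\tag{S4}
$$

So $b:=B-\nu$ lies in $[3p/2-1,\,2]$. The function $b/2-2\log(1+b/2)$ decreases on $[0,2]$. Using $\nu\ge2$,

$$
\frac b2-\nu\log\Big(1+\frac b\nu\Big)\le\frac b2-2\log\Big(1+\frac b2\Big)\le\frac{3p-2}4-2\log\frac{3p+2}4.
$$

The identity $\mathbb E\chi_\nu\,\mathbb E\chi_{\nu+1}=\nu$, together with (S4) for exponent one, gives $r_{\nu,1}^2\le\nu/(\nu+1/2)$. Hölder's inequality gives $r_{\nu,p}^p\le r_{\nu,1}^{2-p}$. Therefore

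$$
\frac\nu2\log\frac A\nu\le-\Big(\frac2p-1\Big)\frac\nu2\log\Big(1+\frac1{2\nu}\Big)\le-\Big(\frac53-\frac{8p}9\Big)\log\frac54.
$$

The last step uses $\nu\ge2$ and the tangent to $2/p-1$ at $p=3/2$. Altogether,

$$
\log K\le\frac{\log2}2-\Big(\frac53-\frac{8p}9\Big)\log\frac54+\frac{3p-2}4-2\log\frac{3p+2}4.
$$

The right side is convex in $p$. It is below $-0.02$ at $p=1$ and below $-0.01$ at $p=2$. ∎

**Lemma S3.** *For $p\ge2$, the ratio $\omega=r_\nu/r_d$ satisfies $\omega\ge1$ and $\omega^\nu\le r_d^p$.*

*Proof.* Put $a=k/2$, $b=p/2\ge1$ and $h(u)=(1-e^{-bu})/(1-e^{-u})$. Malmstén's integral for $\log\Gamma$ and Frullani's integral for $\log a$ give

$$
p\log r_k=\log\frac{\Gamma(a+b)}{\Gamma(a)a^b}=\int_0^\infty e^{-au}\psi(u)\,du,\qquad\psi(u)=\frac{h(0+)-h(u)}u.
$$

The function $h$ is bounded, and

$$
(\log h)''(u)=\frac1{4\sinh^2(u/2)}-\frac{b^2}{4\sinh^2(bu/2)}\ge0.
$$

So $h$ is convex and nonincreasing, and $\psi$ is nonnegative and nonincreasing. It follows that $r_k$ is nonincreasing in $k$. Also $ap\log r_k=\int_0^\infty e^{-v}\psi(v/a)\,dv$ is nondecreasing in $k$. Thus $r_\nu\ge r_d$ and $r_\nu^\nu\le r_d^d$, which are the two claims. ∎

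## C A bound for conditionally calibrated critical values

The next result covers the oracle and the NPMLE together.

**Proposition S4.** *Let $c,W,\sigma$ be positive random variables with $\mathbb EW^p<\infty$. Suppose that*

$$
\mathbb E[Q(c/\sigma)\mid c,W]=\alpha,\tag{S5}
$$

$$
\mathbb E[e^{-aW^2/\sigma^2}\mid\sigma]\le\mathbb Ee^{-aR_\nu^2}\quad\text{for all }a\ge0.\tag{S6}
$$

*Then $\|c\|_p\le\gamma_{\nu,p}\,t\,\|W\|_p$.*

*Proof.* **Step 1 (consequences of (S6)).** For $b\ge0$, the function $v\mapsto e^{-b\sqrt v}$ is a positive mixture of the functions $e^{-av}$. Hence

$$
\mathbb E[e^{-bW/\sigma}\mid\sigma]\le\mathbb Ee^{-bR_\nu}.\tag{S7}
$$

For $p<2$, the function $v^{p/2}$ is a positive mixture of the functions $1-e^{-av}$, so $\mathbb E[(W/\sigma)^p\mid\sigma]\ge r_\nu^p$.

Letting $a\downarrow0$ in $v\ge(1-e^{-av})/a$ gives $\mathbb E[(W/\sigma)^2\mid\sigma]\ge1$. By Jensen's inequality, $\mathbb E[(W/\sigma)^p\mid\sigma]\ge1$ for $p\ge2$. In both cases,

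$$
\|\sigma\|_p\le N:=\|W\|_p/\min\{1,r_\nu\}.
$$

Put $T=t\min\{1,r_d\}$. We must prove $\|c\|_p\le TN$. By (S1), $T\ge z_\alpha$.

**Step 2 (large levels).** Suppose $z_\alpha\le z_*$, so that $q=\eta(z_\alpha)\le p$. Since $\log Q(w)$ is concave in $\log w$, we have $Q(w)\le\alpha(z_\alpha/w)^q$. Then (S5) gives $c^q\le z_\alpha^q\,\mathbb E[\sigma^q\mid c,W]$. By Jensen's inequality,

$$
\|c\|_p\le z_\alpha\|\sigma\|_p\le TN.\tag{S8}
$$

From now on assume $z_\alpha>z_*$.

**Step 3 (a linear bound).** Fix $z\ge z_*$ and $\ell>0$. Apply Lemma S1a with $w=c/\sigma$ and $s=\ell W/\sigma$. Multiply by $\sigma^p$ and condition on $(c,W)$. By (S5),

$$
\alpha(c^p-y^p\ell^pW^p)\le\frac p\eta z^pQ(z)\,\mathbb E\big[\sigma^pe^{-D(\ell W/\sigma-1)}\mid c,W\big].
$$

Taking expectations and using (S7),

$$
\mathbb Ec^p\le z^p\Big\{\frac D\eta\,\ell^p\,\mathbb EW^p+\frac p\eta\,\frac{Q(z)\,\mathbb Ee^{-D(\ell R_\nu-1)}}\alpha\,\mathbb E\sigma^p\Big\}.\tag{S9}
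$$

The weights $D/\eta$ and $p/\eta$ sum to one.

To choose $z$, we use the following consequence of the intermediate value theorem. For any $B>0$ and $\tau\ge z_*$, there is $z\ge z_*$ such that

$$
x:=D/B<1\quad\text{and}\quad z=\tau\sqrt{1-x}.\tag{S10}
$$

If $\tau=z_*$, then $z=z_*$ and $D=0$.

**Step 4 ($p\ge2$).** Given $\tau\ge z_*$, take $A=B=\nu$, choose $z$ by (S10), and set $\ell=(1-x)^{-1/2}$. Then $z\ell=\tau$ and $\eta=x\nu+p$. Lemma S1b gives

$$
\begin{aligned}
\bar F_d(\tau)=\mathbb EQ(z\ell R_d)
&\ge Q(z)e^{\eta/2}(1+\eta\ell^2/d)^{-d/2}\\
&=Q(z)e^{\eta/2}(1-x)^{d/2}\{1+p(1-x)/d\}^{-d/2}\\
&\ge Q(z)e^{D/2}(1-x)^{d/2}e^{px/2}.
\end{aligned}
$$

In Lemma S2 we now have $K=\sqrt2\le e^{p/2}$. Hence $Q(z)\,\mathbb Ee^{-D(\ell R_\nu-1)}\le\ell^p\bar F_d(\tau)$, and (S9) becomes

$$
\mathbb Ec^p\le\tau^p\Big\{\frac D\eta\,\mathbb EW^p+\frac p\eta\,\frac{\bar F_d(\tau)}\alpha\,\mathbb E\sigma^p\Big\}.\tag{S11}
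$$

Taking $\tau=t=T$ proves the claim.

**Step 5 ($1\le p<2$).** Take $A=\nu r_\nu^2$ and $B=d\,r_d^2$. Choose $z$ by (S10) with $\tau=T$, and set $\ell=1/(r_\nu\sqrt{1-x})$.

The variable $Y=tR_d/z$ has the law of $\chi_d/\sqrt{B(1-x)}$. Multiplying its density by $e^{-Ds^2/2}$ gives $(1-x)^{d/2}$ times the density of $\chi_d/\sqrt B$. The latter variable has $p$-th moment one. So Lemma S1c gives

$$
\alpha=\mathbb EQ(zY)\ge Q(z)e^{D/2}\,\mathbb E\big[(2-Y^p)e^{-DY^2/2}\big]=Q(z)e^{D/2}(1-x)^{d/2}.
$$

By Lemma S2, with $K<1$,

$$
\frac{z^pQ(z)}\alpha\,\mathbb Ee^{-D(\ell R_\nu-1)}\le z^p(1-x)^{-p/2}=T^p.
$$

Also $z^p\ell^p\,\mathbb EW^p=T^pN^p$. Substituting into (S9) gives $\mathbb Ec^p\le T^pN^p$. ∎

## D Proofs for Section 2

### D.1 Proof of Theorem 1

Assume $\|\sigma\|_p<\infty$, since otherwise there is nothing to prove. The variables $c=c_G(S)$ and $W=S$ satisfy (S5) and (S6), and $\|W\|_p=r_\nu\|\sigma\|_p$. Proposition S4 proves the theorem for $p\le2$. Inequalities (S8) and (S1) prove it when $z_\alpha\le z_*$.

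In the remaining case, take $\omega$ from Lemma S3 and apply (S11) with $\tau=\max\{t/\omega,z_*\}\le t$. By (S2), $\bar F_d(\tau)/\alpha\le(t/\tau)^d$.

If $\tau=t/\omega$, then $(t/\tau)^d=\omega^{\nu+p}\le r_d^p\omega^p=r_\nu^p$. Hence

$$
\mathbb Ec^p\le\tau^pr_\nu^p\,\mathbb E\sigma^p=t^pr_d^p\,\mathbb E\sigma^p.
$$

If $\tau=z_*$, then $D=0$ and $t/\tau\le\omega$. Hence

$$
\mathbb Ec^p\le t^p(t/\tau)^\nu\,\mathbb E\sigma^p\le t^pr_d^p\,\mathbb E\sigma^p.\qquad∎
$$

### D.2 Proof of Proposition 2

Part a is a standard crossing argument. For $k<k'$, let $f_1$ and $f_2$ be the densities of $t_{k,\alpha}R_k$ and $t_{k',\alpha}R_{k'}$. Then

$$
\log\{f_2(w)/f_1(w)\}=(k'-k)\log w-bw^2+\text{const}.
$$

Both densities integrate $Q$ to $\alpha$, which rules out a strictly increasing ratio. So $b>0$, and $f_2>f_1$ exactly on an interval $(w_1,w_2)$ with $0<w_1<w_2<\infty$.

Now $w^p$ is a strictly convex function of $Q(w)$. Subtract from it the affine function of $Q(w)$ that agrees with it at $w_1$ and $w_2$. The remainder is negative on $(w_1,w_2)$ and positive outside $[w_1,w_2]$. Integrating against $f_2-f_1$ gives $\int w^p(f_2-f_1)<0$.

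For part b, use (5) with $\nu_0>p$ and let $\nu_0\downarrow p$.

For part c, take $G=\delta_1$, so that $c_G\equiv z_\alpha$. Comparing the derivatives of $Q$ and $\bar F_\nu$ at zero shows that $t_{\nu,\alpha}/z_\alpha\to1/r_{\nu,1}$ as $\alpha\uparrow1$. Finally, $r_{\nu,p}<r_{\nu,1}$ for $p<1$. ∎

## E Proofs for Section 3

### E.1 Proof of Theorem 4 and Corollary 5

On the probability space of Lemma 3, take $c=\hat c_I$ and $W=\widetilde S_I$. By the definition of $\hat c_i$, we have $\mathbb E[Q(c/\sigma)\mid I]=\alpha$, which gives (S5). Lemma 3 is (S6). Proposition S4 now proves the theorem.

For the corollary, $P_{\widehat G}(z,s^2)$ is nondecreasing in $s^2$ (Ignatiadis and Sen, 2025, Proposition 4). So $c_{\widehat G}$ is nondecreasing, and for every $\alpha$ and $p\ge2$,

$$
N_i\,\hat c_i^{\,p}\le\sum_j\hat c_j^{\,p}\le t_{\nu+p,\alpha}^p\sum_jS_j^p.
$$

If $Z_i\ne0$, choose $\alpha$ so that the right side equals $N_i|Z_i|^p$. Then $\hat c_i\le|Z_i|$, so $P_{\widehat G}(Z_i,S_i^2)\le\alpha$. The case $Z_i=0$ is trivial. ∎

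### E.2 Proof of Proposition 6

The subprobability measures on $(0,\infty)$ form a compact metrizable space under vague convergence. The map $H\mapsto f_H(s^2)$ is continuous, because $g(s^2\mid\cdot)$ is continuous and vanishes at $0$ and $\infty$. The uniform strong law therefore applies to the bounded functions $f_H/(f_H+f_G)$.

Integrating (7) against $G$ and applying Jensen's inequality to $u\mapsto1/(1+u)$ gives

$$
\frac1n\sum_{i=1}^n\frac{f_{\widehat G}}{f_{\widehat G}+f_G}(S_i^2)\ge\frac12.
$$

Almost surely, every limit point $H$ of $\widehat G$ thus satisfies

$$
\frac12\le\int\frac{f_Hf_G}{f_H+f_G}\le\int\frac{f_H+f_G}4\le\frac12.
$$

Equality forces $f_H=f_G$, and uniqueness of Laplace transforms gives $H=G$.

Consequently, almost surely, $P_{\widehat G}\to P_G$ pointwise and $\hat c_1\to c_G(S_1)$. This proves part a, because $P_G(Z_1-\mu_1,S_1^2)$ is uniform.

For part b, suppose Theorem 4 holds with a constant $C$. By exchangeability and Fatou's lemma, $\|c_G(S)\|_p\le C\|S\|_p$ for every $G$. Apply (5) and let $\nu_0\downarrow p$. ∎

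### E.3 Proof of Theorem 7

**Part a.** Let $a=\alpha k/(2n)$. Let $P_i$ be the $i$-th p-value and $c_i$ its critical value at level $a$. We have

$$
\|c_i\|_p\le\max\{1,r_\nu\}\,t_{d,a}.
$$

This follows from Proposition S4 for the oracle, and from Theorem 4 and exchangeability of the $S_i$ for the NPMLE. For non-null $i$, Markov's inequality and (S1) give

$$
\mathbb P[P_i>a]\le\mathbb P\big[c_i+|Z_i-\mu_i|\ge\Delta\big]\le\Delta^{-p}\big(\max\{1,r_\nu\}\sqrt d\,a^{-1/d}+r_{1,p}\big)^p.
$$

Let $\beta$ be the fraction of non-nulls with $P_i>a$. If $\beta\le1/2$, then at least $k/2$ p-values are at most $a$, and BH rejects all of them. The fraction of non-nulls missed is therefore at most $2\beta$, a bound that is trivial when $\beta>1/2$. Taking expectations proves part a.

**Part b.** We use the standard reduction to a two-groups model. Choose $M\to\infty$ with $M\ge\max\{\Delta,1\}$ and $kM^d/n\to0$. Put $\pi=\{k/(nM^d)\}^{1/2}$, so that $\pi M^d\to0$ and $n\pi/k\to\infty$.

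Under $G_n$, let $\sigma=M$ with probability $M^{-p}/2$, and $\sigma=1/2$ otherwise. Then $G_n\in\mathcal G_p$. Draw the means independently of each other and of the variances. Let $\mu_i=0$ with probability $1-\pi$, and let $\mu_i$ be uniform on $[M,2M]$ otherwise. Then $\boldsymbol\mu\in\Theta(k,\Delta)$ with probability tending to one.

Let $\mathcal A=\{(z,s^2):|z|\le3M,\ s\le M\}$. A non-null unit falls outside $\mathcal A$ with probability $\delta_n\to0$.

The non-null density of $(Z_i,S_i^2)$ is at most $C_\nu M^{-1}s^{\nu-2}$. On $\mathcal A$, the component $\sigma=M$ alone makes the null density at least $C'_\nu M^{-p-\nu-1}s^{\nu-2}$. Given all the data, a unit in $\mathcal A$ is therefore non-null with probability at most $\varepsilon_n=O(\pi M^d)\to0$.

Let $n_1$, $n_R$ and $n_T$ count the non-nulls, the rejections and the true discoveries. Let $n_{\mathcal A}$ count the true discoveries in $\mathcal A$, and $n_O$ the non-nulls outside $\mathcal A$. With the convention $0/0=0$,

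$$
\mathbb E[n_{\mathcal A}/n_R]\le\varepsilon_n,\qquad\mathbb E[n_O/n_1]\le\delta_n.
$$

Let FDP denote the false discovery proportion. Since $n_T\le n_{\mathcal A}+n_O$ and $n_T\le\min\{n_1,n_R\}$,

$$
\frac{n_T}{n_1}\le\mathrm{FDP}+\frac{n_T}{n_R}\cdot\frac{n_T}{n_1}\le\mathrm{FDP}+\frac{n_{\mathcal A}}{n_R}+\frac{n_O}{n_1}.
$$

The power averaged over $\boldsymbol\mu$ is thus at most $\alpha+\varepsilon_n+\delta_n$. It is also at least $\mathbb P[\boldsymbol\mu\in\Theta(k,\Delta)]$ times the infimum of the power over $\Theta(k,\Delta)$. Letting $n\to\infty$ completes the proof. ∎
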